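\documentclass{llncs}

\usepackage{latexsym}

\newcommand{\plc}{\mathit{PS}^\mathit{cwa}}
\newcommand{\gr}{\mathit{gr}}
\newcommand{\sol}{\mathit{sol}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\layer}{\mathit{layer}}
\newcommand{\fit}{\mathit{fit}}
\newcommand{\pick}{\mathit{pick}}
\newcommand{\inp}{\mathit{input}}
\newcommand{\opt}{\mathit{option}}
\newcommand{\last}{\mathit{last}}
\newcommand{\und}{{\_}}
\newcommand{\Ra}{\Rightarrow}

\title{Two clauses for NP-search in the logic of propositional schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of East and
Truszczy\'nski that programs of the {\em logic of propositional schemata
with CWA} ($\plc$) solve exactly the problems in the class NP-search. As
in their theorem, instances are encoded and solutions are decoded by
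polynomial-time mappings, under the usual conventions of complexity
theory. We show that accepting computations of a nondeterministic Turing
machine correspond to cliques meeting every layer of a layered graph,
and that one fixed program of two clauses describes such cliques. The
proof uses no logic programming, no completeness theorem and no
computation tableau.
\end{abstract}

\section{Introduction}

In answer-set programming, a problem is written as a theory, and its
solutions are read from the models of that theory \cite{mt99,nie99}. A
basic question about any formalism of this kind is which problems can be
handled by a fixed program, with only the data depending on the instance.

East and Truszczy\'nski \cite{et01} introduced the logic $\plc$, a
closed-world variant of the propositional schemata of \cite{kms96}, and
proved that for this logic the answer is the class NP-search. They
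translate logic programs under the supported-model semantics into
$\plc$. The translation passes through a normal form, Clark's completion
\cite{cl78}, auxiliary predicates and a conversion to clauses. They then
invoke a theorem of Marek and Remmel on the expressive power of logic
programs. In its published form \cite{mr03}, that theorem rests on a
program of twenty rules that maintains the tape, the head and the state
of a Turing machine. A later treatment in terms of relational schemas
\cite{et02} also goes through logic programs. Alternatively, one can
write a $\plc$ program for satisfiability and apply a solution-preserving
form of the Cook--Levin theorem \cite{co71,le73}. That argument is brief
only as long as the simulation of the machine stays inside the citation.

Our goal is a proof that is short with the simulation included. We
describe a step of a computation by its time, the cell scanned, the
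instruction executed, and the time of the previous visit to that cell.
Whether such descriptions make up a computation can be checked {\em two
at a time}. Computations are therefore cliques, and cliques need only two
clauses: one to choose a vertex for each step, and one to require that
any two choices fit together.

The ingredients have a history. Representing consistent local choices by
cliques goes back to Karp \cite{ka72}, and Bodlaender \cite{bo01} gave a
direct reduction from machines to a variant of graph coloring. Checking a
step against the previous visit to the same cell is the idea behind the
proof of the Cook--Levin theorem in Arora and Barak \cite{ab09}. There,
the machine is first made oblivious, so that the times of previous visits
are known in advance. Strassle and Subercaseaux \cite{ss26} use previous
visits to blocks of cells and enumerate the possible head movements. Time
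stamps play a related role in memory checking \cite{be94}. In our proof
the time of the previous visit is guessed, and two conditions on pairs of
steps force the guess to be right. Thus, the head may move arbitrarily.

The next section recalls the logic $\plc$ and presents the two-clause
program. Section \ref{eps} states the theorem, and Section \ref{concl}
comments on the argument and its scope. The proof is completed in the
appendix. There we also note an even shorter argument, which proves the
original statement but leaves all checking to the decoding mapping.

\section{The logic $\plc$}
\label{plc}

We follow \cite{et01}. The language has constants, variables and finitely
many predicates, divided into {\em data} predicates and {\em program}
predicates. A {\em clause} is a universally quantified formula
\[
a_1\wedge\ldots\wedge a_m\Ra B_1\vee\ldots\vee B_n,
\]
where the $a_i$ and $B_j$ are atoms, except that some variables of a
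$B_j$ may be existentially quantified within $B_j$. Such a variable is
written as `$\und$'. A {\em theory} $(D,P)$ consists of a finite set $D$
of ground data atoms and a finite set $P$ of clauses, the {\em program}.

The {\em grounding} $\gr(D\cup P)$ is obtained by expanding existential
quantifiers into disjunctions and instantiating the remaining variables
in all ways, in both cases over the constants occurring in the
theory\footnote{Clauses may also contain predefined symbols for equality
and arithmetic. They are evaluated, in polynomial time, during grounding.
Our programs do not use them.}. A set $M$ of ground atoms over these
constants is a {\em model} of $(D,P)$ if
\begin{description}
\item[\rm M1:] $M$ satisfies $\gr(D\cup P)$, and
\item[\rm M2:] the data atoms in $M$ are exactly those in $D$.
\end{description}
Constants are strings, so we may use integers, tuples and problem
instances as constants.

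We need one example. A {\em layered graph} is a finite undirected graph
whose vertices are partitioned into {\em layers} $V_1,\ldots,V_N$
($N\geq 1$, empty layers allowed), with no edge inside a layer. A {\em
full clique} is a sequence of pairwise adjacent vertices
$v_1\in V_1,\ldots,v_N\in V_N$. We represent a layered graph $G$ by the
set $D_G$ consisting of the data atoms
\begin{quote}
$\layer(t)$, for $1\leq t\leq N$, and\\
$\fit(t,v,t',v')$, for all $v\in V_t$ and $v'\in V_{t'}$ that are equal
or adjacent.
\end{quote}
The program $P_\cl$ has one program predicate, $\pick$, and two clauses:
\begin{description}
\item[\rm CL1:] $\layer(T)\Ra\pick(T,\und)$
\item[\rm CL2:] $\pick(T,X)\wedge\pick(U,Y)\Ra\fit(T,X,U,Y)$.
\end{description}
The next result shows that its models are the full cliques.

\begin{proposition}
\label{p-cl}
Let $G$ be a layered graph and let $D$ consist of $D_G$ and, possibly,
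atoms of other data predicates. The models of $(D,P_\cl)$ are exactly the
sets $D\cup\{\pick(t,v_t)\colon 1\leq t\leq N\}$, where
$v_1,\ldots,v_N$ is a full clique of $G$.
\end{proposition}
Proof: By (M2), a model consists of $D$ and some $\pick$ atoms. If it
contains $\pick(t,v)$, then (CL2) gives $\fit(t,v,t,v)\in D$, so
$v\in V_t$. By (CL2) again, distinct picked vertices are adjacent and,
hence, lie in different layers. By (CL1), every layer has a picked
vertex. Thus, the picked vertices form a full clique. Conversely, every
vertex occurs as a constant in $D$, and the set obtained from a full
clique satisfies (CL1), (CL2) and (M2). \hfill$\Box$

\section{Expressive power of $\plc$}
\label{eps}

A {\em search problem} $\Pi$ has a set $D_\Pi$ of instances and a finite
set $S_\Pi(I)$ of solutions for each $I\in D_\Pi$ \cite{gj79}. It belongs
to {\em NP-search} if some polynomial-time nondeterministic Turing
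machine {\em computes} it. This means that, on each instance $I$, the
strings that accepting computations leave on the tape are exactly the
elements of $S_\Pi(I)$.

According to \cite{et01}, a program $P$ {\em solves} $\Pi$ if there are
\begin{enumerate}
\item a polynomial-time mapping $d$ from instances to sets of ground data
atoms, and
\item a polynomial-time partial mapping $\sol$ from sets of ground atoms
to solutions of instances of $\Pi$,
\end{enumerate}
such that for every $I\in D_\Pi$,
\[
S_\Pi(I)=\{\sol(M)\colon M \mbox{ is a model of } (d(I),P)
\mbox{ and } \sol(M) \mbox{ is defined}\}.
\]
We adopt the usual conventions, implicit in \cite{et01}. Instances and
solutions are strings, and well-formed instances can be recognized in
polynomial time\footnote{We use this only to leave $\sol$ undefined on
sets of atoms that encode no instance.}. An algorithm for a partial
mapping reports, within its time bound, when the value is undefined.

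The first assertion below is the main theorem of \cite{et01}. The second
is the counterpart for $\plc$ of the correspondence obtained in
\cite{mr03} for logic programs. Both are proved in the appendix.

\begin{theorem}
\label{main}
The search problems solved by $\plc$ programs are exactly those in
NP-search. Moreover, if a one-tape polynomial-time nondeterministic
machine computes $\Pi$, then $P_\cl$ solves $\Pi$ with mappings $d$ and
$\sol$ such that, for every instance $I$, the models of $(d(I),P_\cl)$
are in one-to-one correspondence with the accepting computations on $I$,
and $\sol$ is defined on all of them.
\end{theorem}

Since every model yields a solution, the mere existence of a model
answers the associated decision problem.

\begin{corollary}
\label{cor}
A language $L$ is in NP if and only if there are a $\plc$ program $P$ and
a polynomial-time mapping $d$ such that
$L=\{I\colon (d(I),P)\mbox{ has a model}\}$. One can always take
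$P=P_\cl$.
\end{corollary}

\section{Conclusions}
\label{concl}

The expressive power of $\plc$ comes down to two facts: the logic
describes full cliques, and computations are full cliques. The logic
program of \cite{mr03} and the translation of \cite{et01} are both
unnecessary. Compared with a route through the Cook--Levin theorem, we
need no tableau with conditions for unscanned cells, no oblivious
simulation and no conversion of the transition table to Boolean formulas.

Unless P${}={}$NP, two clauses cannot be replaced by one in Corollary
\ref{cor}. Indeed, let $P$ be a single clause. If its antecedent contains
a program atom, then $D$ itself is a model of $(D,P)$. Otherwise, program
atoms occur only positively, so a model exists if and only if $D$
together with all ground program atoms is a model. In both cases, the
existence of a model can be decided in polynomial time.

Finally, we make full use of the freedom that \cite{et01} allows in the
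choice of $d$. A time bound $N$ leads to $O(N^6)$ data atoms, so the
encoding is not meant for practical computation. Nor does the argument
address formulations in which the data must be the input database itself.

{\small

}

\section*{Appendix}

We first describe computations by cliques and then derive Theorem
\ref{main}.

Fix a polynomial-time nondeterministic machine with one tape, whose cells
are indexed by the integers. An {\em instruction} $r$ {\em leaves} a
state, {\em reads} a symbol, {\em writes} a symbol, {\em enters} a state
and moves the head by $m(r)\in\{-1,0,1\}$. The machine starts on cell 1
in state $q_0$ and accepts by halting in state $f$, which no instruction
leaves. For an input $I$, let $I_x$ be the initial content of cell $x$
(blank outside the input), and let $N\geq 1$ be the value of the
polynomial time bound.

As usual, we add for each symbol an instruction that reads it in state
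$f$ and changes nothing. A {\em run} on $I$ is a sequence
$r_1,\ldots,r_N$ of instructions that can be executed in this order from
the initial configuration and ends in state $f$. Runs are just the
accepting computations, each padded in a unique way that preserves its
final tape.

We define a layered graph $G_I$. For $1\leq t\leq N$, its layer $V_t$
consists of the tuples $(t,x,r,u)$, with $r$ an instruction and with
integers $|x|\leq N$ and $0\leq u<t$, such that
\begin{description}
\item[\rm V1:] if $t=1$, then $x=1$ and $r$ leaves $q_0$
\item[\rm V2:] if $t=N$, then $r$ enters $f$
\item[\rm V3:] if $u=0$, then $r$ reads $I_x$.
\end{description}
The tuple asserts that step $t$ executes $r$ on cell $x$, and that this
cell was last scanned at step $u$ (never, if $u=0$). Vertices $(t,x,r,u)$
and $(t',x',r',u')$ with $t<t'$ are adjacent when all of the following
hold:
\begin{description}
\item[\rm E1:] if $t=t'-1$, then $x'=x+m(r)$ and $r'$ leaves the state
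that $r$ enters
\item[\rm E2:] if $t=u'$, then $x=x'$ and $r'$ reads the symbol that $r$
writes
\item[\rm E3:] if $t>u'$, then $x\neq x'$.
\end{description}

\begin{proposition}
\label{p-run}
The mapping that sends a full clique $(t,x_t,r_t,u_t)_{1\leq t\leq N}$ of
$G_I$ to the sequence $r_1,\ldots,r_N$ is a bijection onto the set of
runs on $I$.
\end{proposition}
Proof: Given cells $x_1,\ldots,x_N$, let $\last(t)$ be the largest $s<t$
with $x_s=x_t$, or 0 if there is none. A step changes only the scanned
cell. Therefore:
\begin{quote}
$(*)$ After $r_1,\ldots,r_{t-1}$ have been executed on cells
$x_1,\ldots,x_{t-1}$, cell $x_t$ holds $I_{x_t}$ if $\last(t)=0$, and the
symbol written by $r_{\last(t)}$ otherwise.
\end{quote}

Consider a run. Let $x_t$ be the cell scanned at step $t$, so that
$|x_t|\leq N$, and put $u_t=\last(t)$. Conditions (V1), (V2) and (E1)
hold by the definition of a run. Condition (E3) and the first half of
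(E2) hold by the definition of $\last$. Condition (V3) and the second
half of (E2) hold by $(*)$. Thus, every run is the image of a full clique.

Conversely, consider a full clique. By (E2), $x_{u_t}=x_t$ whenever
$u_t>0$. By (E3), $x_s\neq x_t$ for $u_t<s<t$. Hence, $u_t=\last(t)$.
Assume inductively that $r_1,\ldots,r_{t-1}$ can be executed in order and
that they scan $x_1,\ldots,x_{t-1}$. By (V1) if $t=1$, and by (E1)
otherwise, the machine is then on cell $x_t$, in the state that $r_t$
leaves. By $(*)$, together with (V3) if $u_t=0$ and (E2) otherwise, this
cell holds the symbol that $r_t$ reads. So $r_t$ can be executed next,
and it scans $x_t$. By induction and (V2), $r_1,\ldots,r_N$ is a run.
This run determines the scanned cells $x_t$ and, through them, the
numbers $u_t$. Thus, the mapping is injective. \hfill$\Box$

\medskip
We can now prove the theorem stated in Section \ref{eps}.

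\medskip
\noindent
Proof of Theorem \ref{main}: Let $\Pi$ be computed by a machine as above.
Put
\[
d(I)=D_{G_I}\cup\{\inp(I)\},
\]
where $\inp$ is a data predicate. The graph $G_I$ has $O(N^3)$ vertices,
and its defining conditions are simple comparisons, so $d$ is computable
in polynomial time. By Propositions \ref{p-cl} and \ref{p-run}, the
models of $(d(I),P_\cl)$ correspond one-to-one to the runs on $I$.

To compute $\sol(M)$, check that $M$ contains exactly one atom $\inp(I)$,
that $I$ is an instance, and that $M$ is a model of $(d(I),P_\cl)$. If a
check fails, the value is undefined. Otherwise, execute on $I$ the
instructions listed in the $\pick$ atoms of $M$ and return the string on
the tape. This takes polynomial time. The mapping $\sol$ is defined on
every model of $(d(I),P_\cl)$, and its values on these models are exactly
the elements of $S_\Pi(I)$. Thus, $P_\cl$ solves $\Pi$ in the way claimed.

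Conversely, let $P$ solve $\Pi$ with mappings $d$ and $\sol$. Since $P$
is fixed, the set of ground program atoms and the grounding
$\gr(d(I)\cup P)$ can be computed in time polynomial in $|I|$. On input
$I$, guess a set $A$ of ground program atoms and put $M=d(I)\cup A$.
These are exactly the sets satisfying (M2). If $M$ satisfies (M1) and
$\sol(M)$ is defined, accept with $\sol(M)$ alone on the tape. Otherwise,
reject. This machine computes $\Pi$, so $\Pi$ is in NP-search.
\hfill$\Box$

\medskip
\noindent
Proof of Corollary \ref{cor}: If $L$ is in NP, apply the construction of
$d$ to a machine accepting $L$. Then $(d(I),P_\cl)$ has a model exactly
when there is a run on $I$. For the converse, guess $M$ as above and
check (M1). \hfill$\Box$

\medskip
We close with the shorter argument mentioned in the introduction. The
definition in \cite{et01} allows $\sol$ to be undefined on some models.
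If only the first assertion of Theorem \ref{main} is wanted, this makes
even the two propositions dispensable. Take the single clause
$\pick(T,R)\Ra\opt(T,R)$. Let $d(I)$ consist of $\inp(I)$ and the data
atoms $\opt(t,r)$, for all $1\leq t\leq N$ and all instructions $r$.
Define $\sol(M)$ only if $M$ has a unique atom $\inp(I)$, $I$ is an
instance, and the $\pick$ atoms of $M$ are
$\pick(1,r_1),\ldots,\pick(N,r_N)$ for a run $r_1,\ldots,r_N$ on $I$. In
that case, let $\sol(M)$ be the string this run leaves on the tape. Both
mappings are computable in polynomial time, and every run is listed by
some model, so the program solves $\Pi$. Here, however, the theory has
models even when $I$ has no solutions. The proof through cliques does not
rely on this feature of the definition, and so it also yields the second
assertion and Corollary \ref{cor}.

\begin{thebibliography}{99}

\bibitem{ab09}
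S.~Arora and B.~Barak.
{\em Computational Complexity: A Modern Approach}, Chapter~2.
Cambridge University Press, 2009.

\bibitem{be94}
M.~Blum, W.~Evans, P.~Gemmell, S.~Kannan and M.~Naor.
Checking the correctness of memories.
{\em Algorithmica}, 12:225--244, 1994.

\bibitem{bo01}
H.L.~Bodlaender.
A generic NP-hardness proof for a variant of Graph Coloring.
Technical Report UU-CS-2001-08, Utrecht University, 2001.

\bibitem{cl78}
K.L.~Clark.
Negation as failure.
In {\em Logic and Data Bases}, pages 293--322. Plenum Press, 1978.

\bibitem{co71}
S.A.~Cook.
The complexity of theorem-proving procedures.
In {\em Proceedings of STOC-71}, pages 151--158, 1971.

\bibitem{et01}
D.~East and M.~Truszczy\'nski.
Propositional satisfiability in answer-set programming.
In {\em Proceedings of KI-2001}. arXiv:cs/0107028.

\bibitem{et02}
D.~East and M.~Truszczy\'nski.
Propositional satisfiability in declarative programming.
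arXiv:cs/0211033, 2002.

\bibitem{gj79}
M.R.~Garey and D.S.~Johnson.
{\em Computers and Intractability}. Freeman, 1979.

\bibitem{ka72}
R.M.~Karp.
Reducibility among combinatorial problems.
In {\em Complexity of Computer Computations}, pages 85--103.
Plenum Press, 1972.

\bibitem{kms96}
H.~Kautz, D.~McAllester and B.~Selman.
Encoding plans in propositional logic.
In {\em Proceedings of KR-96}, pages 374--384, 1996.

\bibitem{le73}
L.A.~Levin.
Universal sequential search problems.
{\em Problems of Information Transmission}, 9(3):265--266, 1973.

\bibitem{mr03}
V.W.~Marek and J.B.~Remmel.
On the expressibility of stable logic programming.
{\em Theory and Practice of Logic Programming}, 3:551--567, 2003.
arXiv:cs/0312053.

\bibitem{mt99}
V.W.~Marek and M.~Truszczy\'nski.
Stable models and an alternative logic programming paradigm.
In {\em The Logic Programming Paradigm: A 25-Year Perspective},
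pages 375--398. Springer, 1999.

\bibitem{nie99}
I.~Niemel\"a.
Logic programs with stable model semantics as a constraint programming
paradigm.
{\em Annals of Mathematics and Artificial Intelligence}, 25:241--273, 1999.

\bibitem{ss26}
C.~Strassle and B.~Subercaseaux.
Simulating nondeterministic Turing machines in subexponential
deterministic time. arXiv:2611.11832, 2026.

\end{thebibliography}

\end{document}
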